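\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DR}{\mathcal{D}_R}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the convergence of online \textit{k}-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dasgupta, Mahajan and So: on a stream of samples from a
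density with bounded support, their generalized online Lloyd's algorithm converges almost surely
to the stationary points of the $k$-means cost. We bound the accumulated learning rate only for
centers whose cells have substantial mass, and let the convergence of the cost take care of the
others. The proof needs no continuity of the density and no assumption on the stationary set.
It also applies to the ordinary online Lloyd's algorithm, which their work left open. A separate
short argument recovers their criterion for general learning rates.
\end{abstract}

\tableofcontents

\section{Introduction}

Lloyd's method \citep{lloyd1982least} improves a set of $k$ centers by moving each one to the mean
of the data nearest to it. When the data arrive one at a time from a distribution $p$ on $\R^d$,
these means are not available. An online algorithm instead pulls the center $W_i$ nearest to the
new sample $X$ part of the way toward it,
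\[ W_i \leftarrow (1-H_i)\,W_i + H_i\,X, \]
with a learning rate $H_i\in[0,1]$ computed from the history of that center.
\citet{dms2022} proved that a natural algorithm of this kind converges to the stationary points of
the $k$-means cost $f$. Most of their proof is spent on the learning rates, which suggests a question:
\begin{quotation}
\noindent\emph{How much do we need to know about the learning rates in order to prove that online
$k$-means converges?}
\end{quotation}

\paragraph{Two motivating examples}
The \emph{online Lloyd's} algorithm \citep{macqueen1967,bottou1995} uses the rate $1/N$ for the
$N$th update of a center. The \emph{generalized online Lloyd's} algorithm of \citet{dms2022} uses
the rate $1/\max\{n\widehat P_i,t_n\}$ at time $n$. Here $\widehat P_i$ is the fraction of the last
$s_n$ samples that went to center $i$, and $t_n$ is a deterministic cutoff.

\paragraph{Challenges to analysis}
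For both algorithms, a supermartingale argument shows that the cost converges and that the gradient
is small at most times. The difficulty is to pass from most times to all large times. The usual
route is to show that the iterates move slowly, but a center that is seldom updated takes long
steps. Moreover, the gradient is not uniformly continuous near tuples in which two centers coincide.
\citet{dms2022} show that all centers are slow with constant probability. To do so, they prove a
local Lipschitz bound for the cell masses, confine the iterates to nested compact sets, derive a
rate of concentration for $\widehat P_i$, and bound the accumulated learning rates from both sides.
These estimates are then fed into a general convergence criterion.

\subsection{Main contributions}

\paragraph{A deterministic argument in place of the estimates}
We show that centers with little mass need not be slow. Start near a stationary point, and call a
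center \emph{heavy} if its cell there has positive mass. Suppose the heavy centers stay in place.
Any other center that took data away from them, without colliding with one of them, would lower the
cost, and the cost has already converged. Collisions cannot happen either, because a heavy center
with a small gradient is far from every other center. So the clusters do not change and the gradient
stays small, wherever the other centers go (Proposition~\ref{prop:persist}).

\paragraph{Convergence of both online Lloyd's algorithms}
What remains is to check that heavy centers are slow, and a law of large numbers is enough for this.
Theorems~\ref{thm:gen} and~\ref{thm:orig} may be summarized as follows.

\begin{informaltheorem}[informal]
Let $p$ be any density with bounded support, and let $W^{(n)}$ be the iterates of generalized online
Lloyd's or of online Lloyd's. Almost surely, $\nabla f(W^{(n)})\to0$ and
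\[ \lim_{n\to\infty}\ \inf_{w\in\{\nabla f=0\}}\|W^{(n)}-w\|=0. \]
\end{informaltheorem}

\paragraph{Convergence for general learning rates}
We do not use the general criterion of \citet{dms2022}. Since it is their other main result, we
give it a short proof as well (Theorem~\ref{thm:class}). Section~\ref{sec:compare} compares our
statements with theirs, including the treatment of centers that merge in the limit.

\subsection{Related work}

The closest work is \citet{dms2022}. The framework, the generalized algorithm and the criterion in
Theorem~\ref{thm:class} are theirs, and we know of no other proof of their theorems. As they do, we
obtain the convergence of the cost from a quadratic upper bound. None of their results is assumed here.

\citet{macqueen1967} analyzed online Lloyd's for a density whose support is compact and convex. He
proved that the cost converges and that the gradient tends to zero on average. He also showed that
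centers cannot merge along a sequence whose gradients vanish. Lemma~\ref{lem:averages}(ii) and
Corollary~\ref{cor:closed} are versions of these facts. The half-space argument behind
Lemma~\ref{lem:sep} is classical too; for non-degeneracy of the batch method, see
\citet{emelianenko2008} and \citet{pagesyu2014}.

For a deterministic learning rate shared by all centers, \citet{pages1998} proved convergence to
stationary points on the event that the centers stay apart. The gradient formula also appears in
that work; \citet[Section~2]{patra2011} gives an account. The proof uses a lemma of \citet{fort1996},
which combines a summable weighted gradient with a bound on the speed of the whole iterate. The same
pattern appears in \citet{bertsekas2000}, and we follow it in outline. Our addition is
Proposition~\ref{prop:persist}, which asks for a speed bound only on the heavy centers.

\section{Preliminaries}

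Throughout, $p$ is a probability density on $\R^d$ supported in the closed ball $B=B(0,R)$. For a
tuple of centers $w=(w_1,\dots,w_k)\in\R^{k\times d}$ and $i\in[k]=\{1,\dots,k\}$, let
\[ V_i(w)=\{x:\|w_i-x\|\le\|w_j-x\|\text{ for all }j\} \]
be the closed Voronoi cell, and put
\[ P_i(w)=\int_{V_i(w)}p(x)\,dx,\qquad G_i(w)=\int_{V_i(w)}(w_i-x)\,p(x)\,dx. \]
We write $P=(P_1,\dots,P_k)$ and $G=(G_1,\dots,G_k)$. A tuple is \emph{degenerate} if two of its
centers coincide, and $\DR$ is the set of non-degenerate tuples in $B^k$.

\begin{definition}
A tuple is \emph{regular} if $p$-almost every $x$ lies in exactly one of its cells.
\end{definition}

Ties between distinct points occur on hyperplanes, which have no mass. So a tuple is regular exactly
when every repeated center has a cell of mass zero. In particular, all tuples in $\DR$ are regular.

\subsection{The \textit{k}-means problem}

The $k$-means cost is
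\[ f(w)=\int\varphi(w,x)\,p(x)\,dx,\qquad\text{where }\ \varphi(w,x)=\tfrac12\min_i\|w_i-x\|^2. \]
Its set of stationary points is
$Z=\{w\in B^k: f\text{ is differentiable at }w\text{ and }\nabla f(w)=0\}$.

\subsection{A family of online \textit{k}-means algorithms}\label{sec:family}

An algorithm in the family starts from distinct centers $W^{(0)}$ in the support of $p$ and sets
\[ W_i^{(n+1)}=W_i^{(n)}-H_i^{(n+1)}\big(W_i^{(n)}-X_i^{(n+1)}\big),\qquad i\in[k]. \]
Let $\F_n$ be the history up to time $n$, and abbreviate $P_i^{(n)}=P_i(W^{(n)})$ and
$G^{(n)}=G(W^{(n)})$. Given $\F_n$, the rates $H^{(n+1)}\in[0,1]^k$ are independent of the samples
$X^{(n+1)}$. If $P_i^{(n)}>0$, then $X_i^{(n+1)}$ is drawn from $p$ conditioned on $V_i(W^{(n)})$.
If $P_i^{(n)}=0$, then $H_i^{(n+1)}=0$.

Almost surely $W^{(n)}\in\DR$ for all $n$. Indeed, the cells of a non-degenerate tuple have disjoint
convex interiors, and each center moves toward a point of $B$ in the interior of its own cell. Since
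$B$ has diameter $2R$, we also have
\begin{equation}\label{eq:move}
\|W_i^{(b)}-W_i^{(a)}\|\le 2R\sum_{a\le n<b}H_i^{(n+1)}.
\end{equation}

The two Lloyd's algorithms draw one sample from $p$ per step and update the nearest center, whose
index we call $I^{(n+1)}$. They belong to the family: we may equivalently draw $I^{(n+1)}$ with
probabilities $P_i^{(n)}$, independently of $X^{(n+1)}$, and use the sample with that index.

\subsection{Martingale tools}

We use three standard results.
\begin{itemize}
\item \emph{The Robbins--Siegmund theorem} \citep{robbins1971}. Let $Y_n,\alpha_n,\beta_n\ge0$ be
adapted, with $\E[Y_{n+1}\mid\F_n]\le Y_n-\alpha_n+\beta_n$ and $\sum\beta_n<\infty$ a.s. Then almost
surely $Y_n$ converges and $\sum\alpha_n<\infty$.
\item \emph{The conditional Borel--Cantelli lemma} \citep[see][]{freedman1973}. Let $Y_n\ge0$ be
adapted and bounded by a constant. Almost surely, $\sum Y_n$ and $\sum\E[Y_{n+1}\mid\F_n]$ are both
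finite or both infinite.
\item \emph{Azuma's inequality} \citep{azuma1967}. If $\xi_1,\dots,\xi_s$ are martingale differences
with $|\xi_j|\le1$, then $\Pr(|\xi_1+\dots+\xi_s|\ge\delta s)\le2e^{-\delta^2s/2}$ for all $\delta>0$.
\end{itemize}

\section{Main results}

\subsection{Convergence of online \textit{k}-means algorithms}

The first result covers any algorithm in which a center with a large gradient has a fair chance to
learn before the tuple moves far.

\begin{theorem}[General learning rates]\label{thm:class}
Consider an algorithm from Section~\ref{sec:family} with $\sum_n\sum_i(H_i^{(n)})^2<\infty$ a.s.
Assume that for each $i\in[k]$, each $\epsilon>0$ and each small enough $r>0$, one can find
$T:\mathbb N\to\mathbb N$, $m_0\in\mathbb N$ and $s,c>0$ with the following property. For $m>m_0$, the event
\[ E_m=\bigg\{\sum_{m\le n<T(m)}\sum_{j\in[k]}H_j^{(n+1)}<r,\quad \sum_{m\le n<T(m)}H_i^{(n+1)}>s\bigg\} \]
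satisfies $\Pr(E_m\mid\F_m)>c$ on $\{\|\nabla_{w_i}f(W^{(m)})\|>\epsilon\}$. Then almost surely every
regular limit point of $(W^{(n)})$ is stationary. In particular, every limit point in $\DR$ is stationary.
\end{theorem}

\subsection{Convergence of online Lloyd's algorithms}

Fix positive integers $s_n$ and real numbers $t_n\ge1$. Generalized online Lloyd's has the rates
\begin{equation}\label{eq:rates}
H_i^{(n+1)}=\frac{\ind\{I^{(n+1)}=i\}}{\max\{n\widehat P_i^{(n)},\,t_n\}},\qquad
\widehat P_i^{(n)}=\frac1{s_n}\sum_{n-s_n\le n'<n}\ind\{I^{(n'+1)}=i\},
\end{equation}
where terms with $n'<0$ are omitted. The following is our main theorem.

\begin{theorem}[Generalized online Lloyd's]\label{thm:gen}
Suppose that $t_n\le n$ for large $n$, and that
\begin{equation}\label{eq:cond}
\frac{\log n}{s_n}\to0,\qquad \frac{s_n\log n}{t_n}\to0,\qquad \sum_n\frac1{t_n^2}<\infty.
\end{equation}
Then almost surely $\nabla f(W^{(n)})\to0$, every limit point of $(W^{(n)})$ in $\R^{k\times d}$ is
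regular and stationary, and $\dist(W^{(n)},Z)\to0$.
\end{theorem}

Its proof consists of Sections~\ref{sec:cost}, \ref{sec:costconv}, \ref{sec:averages}
and~\ref{sec:genproof}. Changing only the last of these gives the next result. Let $N_i^{(n)}$ be the
number of updates to center $i$ in the first $n$ steps.

\begin{theorem}[Online Lloyd's]\label{thm:orig}
The conclusions of Theorem~\ref{thm:gen} also hold for the rates
$H_i^{(n+1)}=\ind\{I^{(n+1)}=i\}/(N_i^{(n)}+1)$.
\end{theorem}

A regular stationary point can be degenerate, but only if the repeated centers own no data. Either
of two simple conditions excludes such limits.

\begin{corollary}\label{cor:nondeg}
Suppose that $\{w\in\DR:\|\nabla f(w)\|\le\epsilon_0\}$ is compact for some $\epsilon_0>0$, or that
the support of $p$ is convex. Then in Theorems~\ref{thm:gen} and~\ref{thm:orig}, almost surely all
limit points are non-degenerate and $\dist(W^{(n)},Z\cap\DR)\to0$.
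\end{corollary}

\begin{proof}
In the first case, the iterates eventually stay in the compact set. In the second, every center of a
limit point lies in the support. Its cell contains a neighborhood of it and so has positive mass. By
regularity, it is not repeated.
\end{proof}

\subsection{Comparison with the earlier statements}\label{sec:compare}

\citet{dms2022} define convergence to mean that all limit points are stationary, and they take all
sets in the subspace $\DR$ (their Definition~2.1 and Section~3.1.3). Thus Theorem~\ref{thm:class}
contains their Theorem~3.6. Their Theorem~3.7 assumes that $p$ is continuous, that $s_n$ and $t_n$ are
non-decreasing, and that
\[ n^{2/3}\log n=o(s_n),\qquad s_n\log s_n=o(t_n),\qquad t_n=o(n). \]
For large $n$, these give $n^{2/3}\le s_n\le t_n\le n$ and $\log n\le\frac32\log s_n$, so
\eqref{eq:cond} holds. Thus Theorem~\ref{thm:gen} contains their Theorem~3.7. It also gives the
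convergence in distance to the stationary set that is stated in their introduction.

Both of their theorems assume in addition that $Z\cap\DR$ is compact, which we do not need. They use
this assumption through their Lemma~3.5, which asserts that small sublevel sets of $\|\nabla f\|$ and
of $\|\nabla_{w_i}f\|$ in $\DR$ are then compact. Given that compactness,
Corollary~\ref{cor:nondeg} shows that the centers of the Lloyd's algorithms stay apart. However, the
lemma does not hold in general, as the example below shows. We therefore do not claim that
compactness of $Z\cap\DR$ alone excludes degenerate limit points, and Theorem~\ref{thm:class} makes no
claim about limit points that are not regular.

\begin{remark}[A degenerate stationary point]
Take $d=1$, $k=4$, $R=3$ and $p(x)=\frac12\max\{0,1-||x|-2|\}$, whose support is $[-3,-1]\cup[1,3]$.
The tuple $(-2,0,0,2)$ is regular with $G=0$. By Lemma~\ref{lem:grad},
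$\nabla f(-2,-\delta,\delta,2)\to0$ as $\delta\downarrow0$, so none of the above sublevel sets at a
positive level is compact.

Yet $Z\cap\DR$ is compact. By Corollary~\ref{cor:closed}, its limit points are regular and
stationary, so a degenerate one would have a repeated center in the gap $(-1,1)$. It thus suffices to
show that no $w\in Z\cap\DR$ has two centers in the gap. If it did, no cell would meet both intervals
of the support, and stationarity would force every center in the gap to have mass zero. The other
two centers would then be $\pm2$. But one of the centers in the gap is nonzero, and it is closer than
$\pm2$ to the data near $1$ or near $-1$, a contradiction.
\end{remark}

\section{Analysis of the \textit{k}-means cost}\label{sec:cost}

Everything in this section is deterministic.

\subsection{Gradient and upper bound of the cost}

\begin{lemma}\label{lem:grad}
The cost $f$ is continuous. If $w$ is regular, then $P$ and $G$ are continuous at $w$, the cost is
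differentiable at $w$ with $\nabla f(w)=G(w)$, and for all $h\in\R^{k\times d}$,
\begin{equation}\label{eq:quad}
f(w+h)\le f(w)+\langle G(w),h\rangle+\tfrac12\|h\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(\cdot,x)$ is locally Lipschitz, uniformly in $x\in B$, so $f$ is continuous.
Let $w$ be regular. Almost every $x$ lies in a single cell $V_i(w)$, and for that index $i=i(x)$,
\[ \varphi(w+h,x)\le\tfrac12\|w_i+h_i-x\|^2=\varphi(w,x)+\langle w_i-x,h_i\rangle+\tfrac12\|h_i\|^2. \]
Integrating gives \eqref{eq:quad}. For each such $x$ and all small enough $h$, the only cell of $w+h$
containing $x$ is still the $i$th, and the inequality above is an equality. The other claims follow
by bounded convergence as $h\to0$, applied to the integrands of $P(w+h)$ and $G(w+h)$ and to
$\big(\varphi(w+h,x)-\varphi(w,x)-\langle w_i-x,h_i\rangle\big)/\|h\|$.
\end{proof}

\subsection{Tuples with small gradient}

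A center with substantial mass and a small gradient has no close neighbor.

\begin{lemma}[Separation]\label{lem:sep}
For every $c>0$ there is $\eta>0$ such that for all $w\in\DR$ and $i\ne j$,
\[ P_i(w)\ge c\quad\Longrightarrow\quad \|w_i-w_j\|+\|G_i(w)\|\ge2\eta. \]
\end{lemma}

\begin{proof}
A slab of width $\delta$ meets $B$ in volume at most $\delta(2R)^{d-1}$. Since $p$ is integrable, we
can fix $\delta>0$ so that every such slab has mass at most $c/2$. Let $e=(w_i-w_j)/\|w_i-w_j\|$. The
signed distance from $x$ to the bisector of $w_i$ and $w_j$ is
$\sigma(x)=\frac12\|w_i-w_j\|-\langle w_i-x,e\rangle$. It is nonnegative on $V_i(w)$, so it exceeds
$\delta$ on a part of $V_i(w)$ of mass at least $c/2$. Hence
\[ \frac{c\delta}2\le\int_{V_i(w)}\sigma(x)\,p(x)\,dx\le\|w_i-w_j\|+\|G_i(w)\|, \]
and we take $\eta=c\delta/4$.
\end{proof}

\begin{corollary}\label{cor:closed}
If $w^{(\ell)}\in\DR$, $w^{(\ell)}\to v$ and $G(w^{(\ell)})\to0$, then $v$ is regular and stationary.
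\end{corollary}

\begin{proof}
Suppose that $J=\{j:v_j=v_i\}$ has at least two elements and that $P_i(v)>0$. For almost every
$x\in V_i(v)$, the centers of $v$ outside $J$ are strictly farther from $x$ than $v_i$ is, so
$x\in\bigcup_{j\in J}V_j(w^{(\ell)})$ for large $\ell$. Hence for every large $\ell$, some $j\in J$ has
$P_j(w^{(\ell)})\ge P_i(v)/2k$. This contradicts Lemma~\ref{lem:sep}, because the centers in $J$
approach one another. So $v$ is regular, and Lemma~\ref{lem:grad} gives $\nabla f(v)=G(v)=0$.
\end{proof}

\subsection{Persistence of small gradients}

The next lemma is the reason that we can ignore the centers with little mass.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $v$ be regular and $S=\{i:P_i(v)>0\}$. Suppose that $f(u)=f(v)$, and that for each $i\in S$ we have
$u_i=v_i$ and $u_i\ne u_j$ for all $j\ne i$. Then $u$ is regular, $P(u)=P(v)$ and $G(u)=G(v)$.
\end{lemma}

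\begin{proof}
Almost every $x$ lies in a single cell $V_i(v)$, with $i\in S$, and then
\[ \varphi(u,x)\le\tfrac12\|u_i-x\|^2=\varphi(v,x). \]
As $f(u)=f(v)$, equality holds for almost every $x$, which means that $x\in V_i(u)$. Since $u_i$ is not
repeated, $V_i(u)$ meets the other cells of $u$ in a null set. So $u$ and $v$ have the same cells up to
$p$-null sets, and the cells of positive mass have the same centers.
\end{proof}

\begin{proposition}[Persistence]\label{prop:persist}
Let $(w^{(n)})$ be a sequence in $\DR$ such that $f(w^{(n)})$ converges and
$\|w^{(n+1)}-w^{(n)}\|\to0$. Let $a_\ell\le m_\ell$ be times with $a_\ell\to\infty$ and
$G(w^{(a_\ell)})\to0$. Suppose that for each $i\in[k]$ and $c>0$ there are $\delta_\ell\to0$ such that,
for all $b\in[a_\ell,m_\ell]$,
\begin{equation}\label{eq:slow}
P_i(w^{(n)})\ge c\ \text{ for all }a_\ell\le n<b
\quad\Longrightarrow\quad \|w_i^{(b)}-w_i^{(a_\ell)}\|\le\delta_\ell.
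\end{equation}
Then $G(w^{(m_\ell)})\to0$.
\end{proposition}

\begin{proof}
Suppose not. After passing to a subsequence, $\|G(w^{(m_\ell)})\|>\epsilon>0$ for all $\ell$, and
$w^{(a_\ell)}\to v$. By Corollary~\ref{cor:closed}, $v$ is regular and $G(v)=0$. Let
$S=\{i:P_i(v)>0\}$ and $c=\frac12\min_{i\in S}P_i(v)$. Take $\eta$ from Lemma~\ref{lem:sep}, and decrease
$\epsilon$ so that $\epsilon\le\eta$. Call a tuple $w$ \emph{good} if
\[ \|G(w)\|\le\epsilon\qquad\text{and}\qquad P_i(w)\ge c\ \text{ for all }i\in S. \]
All tuples near $v$ are good by Lemma~\ref{lem:grad}, while $w^{(m_\ell)}$ is not. So for large $\ell$,
the tuple $w^{(a_\ell)}$ is good, and there is a first time $b_\ell\in(a_\ell,m_\ell]$ at which
$w^{(b_\ell)}$ is not good. Pass to a further subsequence so that $w^{(b_\ell)}\to u$. Then:
\begin{itemize}
\item $f(u)=f(v)$, because $f$ is continuous and $f(w^{(n)})$ converges;
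\item $u_i=v_i$ for $i\in S$, by \eqref{eq:slow};
\item $\|u_i-u_j\|\ge\eta$ for $i\in S$ and $j\ne i$, by Lemma~\ref{lem:sep} applied to the good tuples
$w^{(b_\ell-1)}$, which also converge to $u$.
\end{itemize}
By Lemma~\ref{lem:rigid}, $u$ is regular with $P(u)=P(v)$ and $G(u)=0$. So all tuples near $u$ are good,
again by Lemma~\ref{lem:grad}. This contradicts $w^{(b_\ell)}\to u$.
\end{proof}

\section{Analysis of online \textit{k}-means algorithms}

\subsection{Convergence of cost}\label{sec:costconv}

Define
\[ A_{n+1}=\sum_{i:\,P_i^{(n)}>0}H_i^{(n+1)}\,\frac{\|G_i^{(n)}\|^2}{P_i^{(n)}}. \]
Since $\|G_i^{(n)}\|\le2RP_i^{(n)}$, we have $0\le A_{n+1}\le4R^2$.

\begin{proposition}\label{prop:cost}
Suppose that $\sum_n\sum_i(H_i^{(n)})^2<\infty$ a.s. Then almost surely $f(W^{(n)})$ converges, and both
$\sum_n\E[A_{n+1}\mid\F_n]$ and $\sum_nA_{n+1}$ are finite.
\end{proposition}

\begin{proof}
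Given $\F_n$, and when $P_i^{(n)}>0$, the vector $W_i^{(n)}-X_i^{(n+1)}$ has mean $G_i^{(n)}/P_i^{(n)}$ and
is independent of $H_i^{(n+1)}$. So \eqref{eq:quad} and \eqref{eq:move} give
\[ \E\big[f(W^{(n+1)})\mid\F_n\big]\le f(W^{(n)})-\E[A_{n+1}\mid\F_n]
   +2R^2\,\E\Big[\sum_i(H_i^{(n+1)})^2\,\Big|\,\F_n\Big]. \]
The last term is almost surely summable by conditional Borel--Cantelli. The Robbins--Siegmund theorem
gives the first two claims, and conditional Borel--Cantelli gives the third.
\end{proof}

\subsection{Convergence of iterates}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Consider an open ball $U\subset\R^{k\times d}$, with rational center and rational radius $\rho$, such that
for some $i$ and some $\epsilon>0$ we have $\|G_i\|>\epsilon$ on the concentric ball of radius $2\rho$.
There are countably many such balls. By Lemma~\ref{lem:grad}, they cover the regular tuples with
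nonzero gradient. So it suffices to show that $U$ is almost surely visited only finitely often.

Apply the hypothesis to $i$, $\epsilon$ and a small enough $r<\rho/2R$. If $W^{(m)}\in U$ and $E_m$ occurs,
then by \eqref{eq:move} the iterates stay in the larger ball until time $T(m)$, and so
\begin{equation}\label{eq:gain}
\sum_{m\le n<T(m)}A_{n+1}\ge s\epsilon^2.
\end{equation}
Let $\tau_1$ be the first time after $m_0$ at which the iterates are in $U$, and let $\tau_{\ell+1}$ be the
first such time after $\max\{\tau_\ell,T(\tau_\ell)\}$. These stopping times are infinite once the visits
run out. Let $Y_\ell$ be the indicator that $\tau_\ell<\infty$ and $E_{\tau_\ell}$ occurs. It is
$\F_{\tau_{\ell+1}}$-measurable, and $\E[Y_\ell\mid\F_{\tau_\ell}]\ge c\,\ind\{\tau_\ell<\infty\}$. The
intervals $[\tau_\ell,T(\tau_\ell))$ are disjoint, so \eqref{eq:gain} and Proposition~\ref{prop:cost} give
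$\sum_\ell Y_\ell<\infty$ a.s. By conditional Borel--Cantelli, almost surely only finitely many
$\tau_\ell$ are finite.
\end{proof}

\section{Analysis of the online Lloyd's algorithms}

We apply Proposition~\ref{prop:persist} to each sample path. For this, we need a time with small
gradient shortly before any given time, and we need to verify \eqref{eq:slow}.

\subsection{Averages along the trajectory}\label{sec:averages}

To treat both algorithms at once, put $s_n=n$ for online Lloyd's, so that
$\widehat P_i^{(n)}=N_i^{(n)}/n$.

\begin{lemma}\label{lem:averages}
In the setting of Theorem~\ref{thm:gen} or Theorem~\ref{thm:orig}, almost surely:
\begin{enumerate}
\item[(i)] $f(W^{(n)})$ converges and $\|W^{(n+1)}-W^{(n)}\|\to0$;
\item[(ii)] $\frac1m\sum_{n\le m}\|G^{(n)}\|^2\to0$;
\item[(iii)] $\widehat P_i^{(n)}-\frac1{s_n}\sum_{n-s_n\le n'<n}P_i^{(n')}\to0$ for each $i$.
\end{enumerate}
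\end{lemma}

\begin{proof}
The sum of all squared rates is at most $\sum t_n^{-2}$ for the first algorithm, and at most
$k\sum N^{-2}$ for the second. So (i) follows from Proposition~\ref{prop:cost} and \eqref{eq:move}.

For large $n$, the denominator of $H_i^{(n+1)}$ is at most $n+1$ in either algorithm. Hence
$\E[H_i^{(n+1)}\mid\F_n]\ge P_i^{(n)}/(n+1)$ and $\E[A_{n+1}\mid\F_n]\ge\|G^{(n)}\|^2/(n+1)$.
Proposition~\ref{prop:cost} shows that $\sum\|G^{(n)}\|^2/(n+1)<\infty$, and Kronecker's lemma gives (ii).

For large $n$ we have $s_n\le n$, and the quantity in (iii) is an average of the $s_n$ martingale
differences $\ind\{I^{(n'+1)}=i\}-P_i^{(n')}$. By Azuma's inequality, its absolute value exceeds $\delta$
with probability at most $2e^{-\delta^2s_n/2}$. This is summable for every $\delta>0$, because
$s_n/\log n\to\infty$. The Borel--Cantelli lemma gives (iii).
\end{proof}

\begin{lemma}\label{lem:times}
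Let $y_n\ge0$ and $m_\ell\to\infty$, with $\frac1{m_\ell}\sum_{n\le m_\ell}y_n\to0$. Then there are times
$a_\ell\le m_\ell$ with $a_\ell/m_\ell\to1$ and $y_{a_\ell}\to0$.
\end{lemma}

\begin{proof}
Write $\sum_{n\le m_\ell}y_n=\theta_\ell^2m_\ell$, where $0\le\theta_\ell<1$ for large $\ell$. The interval
$[(1-\theta_\ell)m_\ell,m_\ell]$ contains more than $\theta_\ell m_\ell$ integers, so one of them, $a_\ell$,
has $y_{a_\ell}\le\theta_\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:genproof}

Fix a sample path on which Lemma~\ref{lem:averages} holds. Apply Lemma~\ref{lem:times} with
$y_n=\|G^{(n)}\|^2$ and $m_\ell=\ell$. This gives times $a_\ell\le\ell$ with $a_\ell/\ell\to1$ and
$G^{(a_\ell)}\to0$.

To verify \eqref{eq:slow}, fix $i$ and $c>0$. Write $a=a_\ell$ and
$\gamma_a=\sup_{n\ge a}(s_n\log n)/t_n$, which tends to zero by \eqref{eq:cond}. Take $\ell$ so large that
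$a\ge2$ and the difference in Lemma~\ref{lem:averages}(iii) is at most $c/2$ in absolute value for all
$n\ge a$. Suppose that $b\le\ell$ and that $P_i^{(n)}\ge c$ for all $n\in[a,b)$. Each such $n$ falls into
one of two cases.
\begin{itemize}
\item If $n-s_n\ge a$, then the window defining $\widehat P_i^{(n)}$ lies in $[a,b)$. So
$\widehat P_i^{(n)}\ge c/2$, and $H_i^{(n+1)}\le2/(ca)$.
\item Otherwise $s_n\ge n-a+1$, and
$\displaystyle H_i^{(n+1)}\le\frac1{t_n}\le\frac{\gamma_a}{s_n\log n}\le\frac{\gamma_a}{(n-a+1)\log a}$.
\end{itemize}
Summing over $n$,
\[ \sum_{a\le n<b}H_i^{(n+1)}\le\frac2c\cdot\frac{\ell-a}{a}+\gamma_a\,\frac{1+\log\ell}{\log a}. \]
The right side does not depend on $b$ and tends to zero as $\ell\to\infty$. By \eqref{eq:move}, this proves
\eqref{eq:slow}.

Proposition~\ref{prop:persist} now gives $\nabla f(W^{(\ell)})=G^{(\ell)}\to0$. By
Corollary~\ref{cor:closed}, every limit point is regular and lies in $Z$. As the iterates are bounded,
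$\dist(W^{(n)},Z)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:orig}}

Again fix a sample path on which Lemma~\ref{lem:averages} holds. As above, it suffices to prove that
$G^{(n)}\to0$. Every sequence of times tending to infinity has a subsequence $(m_\ell)$ along which each
$N_i^{(m_\ell)}/m_\ell$ converges to a limit $\nu_i$. So it is enough to show that $G^{(m_\ell)}\to0$ for
such a subsequence. Put
\[ y_n=\|G^{(n)}\|^2+\sum_{i:\,\nu_i=0}P_i^{(n)}. \]
By parts (ii) and (iii) of Lemma~\ref{lem:averages}, we may apply Lemma~\ref{lem:times}. It gives times
$a_\ell\le m_\ell$ with $a_\ell/m_\ell\to1$ and $y_{a_\ell}\to0$. In particular, $G^{(a_\ell)}\to0$.

To verify \eqref{eq:slow}, fix $i$ and $c>0$. If $\nu_i=0$, then $P_i^{(a_\ell)}<c$ for large $\ell$, so the
premise of \eqref{eq:slow} holds only for $b=a_\ell$. If $\nu_i>0$, then
$N_i^{(a_\ell)}\ge N_i^{(m_\ell)}-(m_\ell-a_\ell)\ge\nu_im_\ell/2$ for large $\ell$, and
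\[ \sum_{a_\ell\le n<m_\ell}H_i^{(n+1)}\le\frac{2(m_\ell-a_\ell)}{\nu_im_\ell}\to0. \]
In both cases \eqref{eq:slow} holds, and Proposition~\ref{prop:persist} gives $G^{(m_\ell)}\to0$. \qed

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
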